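# The Worst-Case Number of Reweighting Rounds in Quasi Norm Robust PCA with Exactly Solved Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted quasi norm methods for robust principal component analysis (RPCA) solve a weighted model of rank at most $r$, replace the weights by the singular values of the solution, and repeat. We study how long this loop can last when every weighted model is solved to global optimality. Call a round active if it changes some weight by a factor of at least 2, and let $\Delta$ bound the ratio of any two weights in the run. For the weighted Schatten-$q$ norm with fixed $0<q\le 1$, the largest possible number of active rounds is
$$\exp\Big((1+o(1))\sqrt{q\log\Delta\cdot\log(r^2/\log\Delta)}\Big)$$
when $\log r\ll\log\Delta\ll r^2$, and $2^{\Theta(r)}$ when $\log\Delta=\Theta(r^2)$. The lower bounds use partially observed matrices with $O(r)$ rows and columns and bit size polynomial in $r$. For the weighted logarithmic norm with a fixed offset, there are only $O(r(1+\log\Delta))$ active rounds.

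**Keywords:** Robust principal component analysis; Schatten-$q$ quasi norm; logarithmic norm; iterative reweighting; iteration complexity

## 1 Introduction

RPCA separates a data matrix $M$ into a low-rank part and a sparse part. When only the entries in a set $\Omega$ are available, the standard convex model [1] is
$$\min_{X,S}\ \lambda\|X\|_*+\|S\|_1,\quad\text{s.t. } P_\Omega(X+S-M)=0 .$$
Schatten-$q$ quasi norms and the logarithmic norm follow the rank more closely than the nuclear norm does. Their factorization forms [2, 3, 4] avoid large singular value decompositions, and the weighted nuclear norm has such a form as well [5].

Qin and Zhang [6] gave factorization forms with a free weight matrix for the Schatten-$q$ norms with $q=1,2/3,1/2$ and for the logarithmic norm. These penalties resemble the rank when the weights are close to the singular values of the unknown matrix. To find such weights, Algorithm 2 of [6] starts from the unweighted model and repeatedly feeds back the singular values of its latest solution. The analysis in [6] concerns the inner solver, an alternating direction method of multipliers (ADMM), and gives no bound for the outer loop.

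Reweighting goes back to the log-det heuristic [7] and reweighted $\ell_1$ minimization [8], and was applied to singular values in [9, 10]. The usual analysis shows that a concave potential decreases in each round. Convergence rates have also been studied for the related reweighted least squares method [11]. We know of no earlier worst-case bound for the loop of [6].

We ask how fast this loop would be with a perfect inner solver, that is, one that always returns a global minimizer. Let $r$ be the rank parameter and let $\Delta$ bound the ratio of any two weights in the run. We count only *active* rounds, in which some weight changes by a factor of at least 2, so slow convergence near a fixed point plays no role. Under these conventions our contributions are as follows.

- For each fixed $0<q\le1$ we construct instances on which the Schatten-$q$ loop has $2^{\Omega(r)}$ active rounds. The data have bit size polynomial in $r$ and a unique completion of rank at most $r$, which the loop reaches only in the last of these rounds.
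- For $\log r\ll\log\Delta\ll r^2$, we show that the logarithm of the worst-case count is asymptotic to $\sqrt{q\log\Delta\cdot\log(r^2/\log\Delta)}$. In this range the count is smaller than every power of $\Delta$. The upper bound exploits the fact that singular values are sorted.
- For the weighted logarithmic norm with a fixed offset, the count is $O(r(1+\log\Delta))$. This separates the fourth model of [6] from the other three.

The slow instances have missing entries, widely spread singular values and a very small $\lambda$. They do not describe typical data, and we make no claim about the ADMM iterates.

Several of our tools have classical origins. Recursive constructions with resets give exponential examples for the simplex method [12] and for $k$-means [13]. Combinatorial constraints were encoded in low-rank completion in [14], and our encoding uses the exact penalty principle [15]. The sharp upper bound uses adaptive partitions in the manner of Birman and Solomyak [16].

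Section 2 fixes the model and the algorithm. Section 3 proves the upper bounds. Section 4 builds the slow instances, and Section 5 shows that the bounds match.

## 2 Preliminaries

Logarithms are natural, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$, and $\|\cdot\|_2$ is the spectral norm. We fix $0<q\le1$ and $\epsilon_0>0$, and consider the two functions
$$\varphi(t)=t^q\quad(\text{Schatten-}q\text{ norm}),\qquad \varphi(t)=\log(t^{1/2}+\epsilon_0)\quad(\text{logarithmic norm}).$$

**Definition 2.1.** An *instance* consists of a real matrix $M$, an index set $\Omega$, a rank parameter $r$ not exceeding the dimensions of $M$, and numbers $\lambda>0$ and $0<\epsilon\le1$. For weights $w_1\ge\dots\ge w_r>0$, the *weighted model* is
$$\min_{\operatorname{rank}X\le r}F_w(X),\qquad F_w(X)=\lambda\sum_{i=1}^r\varphi\Big(\frac{\sigma_i(X)}{w_i}\Big)+f(X),\qquad f(X)=\|P_\Omega(X-M)\|_1. \tag{2.1}$$

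A minimizer exists, since $F_w$ is continuous and coercive on a closed set. The next lemma identifies (2.1) with the factorized model of [6]. None of our proofs depends on it.

**Lemma 2.1** ([6, Theorem 4.1]). *Let $W=\operatorname{diag}(w)$ and $\operatorname{rank}X\le r$. For $q=1,2/3,1/2$ and for the logarithmic norm, $\sum_{i\le r}\varphi(\sigma_i(X)/w_i)$ equals the minimum, over factorizations $X=AB^T$ with $r$ columns, of*
$$\tfrac12(\|AW^{-1}\|_F^2+\|B\|_F^2),\quad \tfrac13(\|AW^{-1}\|_F^2+2\|B\|_*),\quad \tfrac12(\|AW^{-1}\|_*+\|B\|_*),\quad \tfrac12(\|AW^{-1}\|_L^1+\|B\|_L^1),$$
*respectively. Here $\|B\|_L^1=\sum_{i\le r}\log(\sigma_i(B)+\epsilon_0)$.*

The following is Algorithm 2 of [6], with the inner call replaced by exact minimization.

> **Algorithm 1 (exact reweighting).** Set $w^0=(1,\dots,1)$. In round $k=0,1,\dots$:
>
> 1. Let $X^k$ be any global minimizer of (2.1) with $w=w^k$.
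> 2. Set $w_i^{k+1}=\max\{\sigma_i(X^k),\epsilon\}$ for $1\le i\le r$.

**Definition 2.2.** Round $k$ is *active* if $|\log(w_i^{k+1}/w_i^k)|\ge\log2$ for some $i$. A finite or infinite run has *range at most $\Delta$* if $w_i^k\le\Delta w_j^t$ for all weights $w_i^k,w_j^t$ that occur in it. We write $N_q(r,\Delta)$ and $N_L(r,\Delta)$ for the supremum of the number of active rounds with the Schatten-$q$ norm and the logarithmic norm, respectively. The supremum is over instances of any size with rank parameter $r$, and over runs of range at most $\Delta$.

We also need two standard facts [17].

**Lemma 2.2.**

1. *$|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_2$ for all $i$.*
2. *If $\operatorname{rank}X\le r$ and $X_{I,J}$ is an invertible $r\times r$ submatrix, then $X=X_{:,J}X_{I,J}^{-1}X_{I,:}$.*

## 3 Counting Strategy

For both choices of $\varphi$, the function $g(x)=\varphi(e^x)$ is increasing and strictly convex. Put
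$$E(x)=g(x)-g(0)-g'(0)x\ge0,\qquad \mathcal E(w,w')=\sum_{i=1}^rE\big(\log(w_i'/w_i)\big).$$
Every active round satisfies $\mathcal E(w^k,w^{k+1})\ge c_0$, where $c_0=\min\{E(\log2),E(-\log2)\}>0$.

Our starting point is a reverse triangle inequality. A run can spend many rounds travelling between two weight vectors only if the direct move between them is expensive.

**Lemma 3.1.** *In every run and for all $0\le k<t$,*
$$\sum_{j=k}^{t-1}\mathcal E(w^j,w^{j+1})\le\mathcal E(w^k,w^t)+r\big(\varphi(1)-\varphi(0)\big).$$

*Proof.* For scalars $\sigma\ge0$, $w\ge\epsilon$ and $w'=\max\{\sigma,\epsilon\}$, we claim that
$$\varphi(\sigma/w)-\varphi(\sigma/w')\ge\varphi(w'/w)-\varphi(1). \tag{3.1}$$
If $\sigma\ge\epsilon$, this is an equality. If $0<\sigma<\epsilon$, then $x=\log(\sigma/w')$ and $x'=\log(w'/w)$ are both nonpositive. Convexity gives $g(x+x')+g(0)\ge g(x)+g(x')$, which is (3.1). The case $\sigma=0$ follows by continuity.

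By (3.1),
$$F_{w^{j+1}}(X^j)\le F_{w^j}(X^j)-\lambda\sum_i\big[\varphi(w_i^{j+1}/w_i^j)-\varphi(1)\big].$$
Since $F_{w^{j+1}}(X^{j+1})\le F_{w^{j+1}}(X^j)$, these inequalities can be chained:
$$\lambda\sum_{j=k}^{t-1}\sum_i\big[\varphi(w_i^{j+1}/w_i^j)-\varphi(1)\big]\le F_{w^k}(X^k)-F_{w^t}(X^{t-1}). \tag{3.2}$$
Global optimality gives $F_{w^k}(X^k)\le F_{w^k}(X^{t-1})$, and we have $\sigma_i(X^{t-1})\le w_i^t$. The right side of (3.2) is therefore at most $\lambda\sum_i[\varphi(w_i^t/w_i^k)-\varphi(0)]$. Divide by $\lambda$ and subtract the telescoping sum $g'(0)\sum_i\log(w_i^t/w_i^k)$ from both sides. ∎

For a Schatten-$q$ run of range at most $\Delta$, let $\underline w$ be the infimum of its weights, and set
$$R=q\log\Delta,\qquad s_i^k=q\log(w_i^k/\underline w).$$
Each $s^k$ is a nonincreasing vector in $[0,R]^r$.

**Lemma 3.2.** *Let $\mathcal K$ be a set of active rounds of a Schatten-$q$ run with $\|s^k-s^t\|_\infty\le a$ for all $k,t\in\mathcal K$. Then $|\mathcal K|\le C_q\,re^a$, where $C_q=1+1/c_0$.*

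*Proof.* We may assume that $\mathcal K$ is finite and has at least two elements. Here $E(x)=e^{qx}-1-qx\le e^{q|x|}-1$ and $\varphi(1)-\varphi(0)=1$. Lemma 3.1, applied to the first and last elements of $\mathcal K$, gives $(|\mathcal K|-1)c_0\le re^a$. ∎

**Theorem 3.1.** *Let $r\ge1$ and $\Delta\ge1$.*

1. *$N_L(r,\Delta)\le Cr(1+\log\Delta)$, where $C$ depends only on $\epsilon_0$.*
2. *$N_q(r,\Delta)\le C_q\,r\binom{r+m-1}{r}\Delta^{q/m}$ for every integer $m\ge1$.*

*Proof.* (1) For the logarithmic norm, $0<g'<1/2$, so $E(x)\le|x|/2$. By Lemma 3.1, the number of active rounds is at most $r\big(\frac12\log\Delta+\log(1+1/\epsilon_0)\big)/c_0$.

(2) Divide $[0,R]$ into $m$ equal intervals, and record which interval contains each coordinate of $s^k$. Since $s^k$ is sorted, there are at most $\binom{r+m-1}{r}$ records. Apply Lemma 3.2 with $a=R/m$ to the active rounds that share a record. ∎

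A uniform grid does not give the sharp exponent. To obtain it, we adapt the partition to each vector and use many scales at once. We work in the regime
$$r,\Delta\to\infty,\qquad \log r=o(\log\Delta),\qquad \log\Delta=o(r^2), \tag{3.3}$$
and write $T=\sqrt{R\log(r^2/R)}$.

**Theorem 3.2.** *Under (3.3), $\log N_q(r,\Delta)\le(1+o(1))T$.*

*Proof.* Since $r^2/R\to\infty$, both $\sqrt R$ and $R/T$ are $o(T)$. So is $\log r$: if $r\ge R$ then $T^2\ge R\log r$, and otherwise $\log r\le\log R=o(\sqrt R)$.

Suppose that for some fixed $\beta>1$ there are runs with at least $e^{\beta T}$ active rounds, along a sequence satisfying (3.3). Fix integers $D,L\ge2$ so large that
$$\beta^2\frac{L(L-1)}{(L+2)^2}>\frac{\log(eD)}{\log D}, \tag{3.4}$$
and put $\eta=\beta/(L+2)$.

**Step 1: rough blocks.** Let $H=\lceil\log_D(r/\sqrt R)\rceil$. For $0\le h\le H$, the *blocks of height $h$* are the nonempty sets $\{iD^h+1,\dots,(i+1)D^h\}\cap\{1,\dots,r\}$. They form a forest with $m_0\le\sqrt R+1$ roots, in which each block has at most $D$ children.

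Let $s\in[0,R]^r$ be nonincreasing. Call a block $I$ *$a$-rough* if its oscillation $\max_Is-\min_Is$ exceeds $a$, and let $\rho(s,a)$ be the number of $a$-rough blocks. At each height the oscillations sum to at most $R$, and at height 0 they vanish. Hence
$$\int_0^\infty\rho(s,a)\,da\le RH=(1+o(1))\frac{T^2}{2\log D}. \tag{3.5}$$

**Step 2: few rounds have few rough blocks.** We claim that, for $a>0$ and $0\le\tau\le\beta T$, the number of active rounds $k$ with $\rho(s^k,a)\le\tau$ is at most
$$(eD)^{\tau}\exp\big(a+\eta T+o(T)\big). \tag{3.6}$$

Examine the roots, and then the children of every rough block, in breadth-first order. At most $u=\lfloor m_0+D\tau\rfloor$ blocks are examined, and those that are not rough partition $\{1,\dots,r\}$. This partition is determined by a binary string of length $u$ with at most $\tau$ ones. The number of such strings is
$$\sum_{i\le\tau}\binom ui\le D^\tau(1+1/D)^u\le(eD)^\tau e^{m_0}.$$

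For each part $I$, also record $\lfloor\min_Is^k/(\eta T)\rfloor$. These numbers form a monotone sequence with values in $\{0,\dots,v\}$, where $v=\lfloor R/(\eta T)\rfloor$. Since $u=O(T)$ and $v=o(T)$, each partition admits at most $\binom{u+v}{v}=e^{o(T)}$ records.

Two vectors with the same partition and record differ by at most $a+\eta T$ in every coordinate. Lemma 3.2 now gives (3.6).

**Step 3: combining the scales.** For $1\le l\le L$, take $a_l=l\eta T$ and $\tau_l=(L-l)\eta T/\log(eD)$. For each $l$, the bound (3.6) equals $\exp((\beta-\eta+o(1))T)$. These $L$ sets cannot cover $e^{\beta T}$ rounds. Thus some active round $k$ has $\rho(s^k,a_l)>\tau_l$ for every $l$. As $\rho$ is nonincreasing in $a$,
$$\int_0^\infty\rho(s^k,a)\,da\ge\eta T\sum_{l=1}^L\tau_l=\frac{\beta^2L(L-1)}{(L+2)^2}\cdot\frac{T^2}{2\log(eD)} .$$
By (3.4), this contradicts (3.5). ∎

## 4 Slow Instances for Weighted Schatten-$q$ Norms

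In this section $\varphi(t)=t^q$. We first show how to confine the minimizers of (2.1) to a finite family with prescribed losses and nearly prescribed singular values. We then design a family that Algorithm 1 traverses one member at a time.

Let $r=r_0+2\nu$, and let $\mathcal B=\{b\in\{0,1\}^\nu:Gb=v\}$ be nonempty, where $G$ and $v$ have integer entries and at most $r$ rows. Let $y:\mathbb R^\nu\to\mathbb R^{r_0}$ and $\ell:\mathbb R^\nu\to\mathbb R$ be affine maps with rational coefficients. Assume that $\ell\ge0$ and $1/\Lambda\le y_i\le1$ on $\mathcal B$, where $\Lambda\ge2$. For $b\in\mathcal B$ define
$$Z_b=\operatorname{diag}\left(y_1(b),\dots,y_{r_0}(b),\begin{bmatrix}b_1&1\\1&1-b_1\end{bmatrix},\dots,\begin{bmatrix}b_\nu&1\\1&1-b_\nu\end{bmatrix}\right),\qquad C_b=Z_b^{-1}.$$
The $2\times2$ blocks of $C_b$ are $\begin{bmatrix}b_j-1&1\\1&-b_j\end{bmatrix}$. Thus the off-diagonal entries of $Z_b$ and $C_b$ do not depend on $b$. The singular values of $C_b$ are the numbers $1/y_i(b)$, together with $\nu$ copies each of $(\sqrt5+1)/2$ and $(\sqrt5-1)/2$.

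**Lemma 4.1.** *For $0<\gamma\le1/10$ there are $M,\Omega,\lambda$ and rank-$r$ matrices $X_b$, $b\in\mathcal B$, with the following properties.*

1. *$|\sigma_i(X_b)-\sigma_i(C_b)|\le\gamma$ for $i\le r$, and $f(X_b)=\lambda\ell(b)$.*
2. *If all weights lie in $[1/2,2\Lambda]$, every minimizer of (2.1) is one of the $X_b$.*
3. *Every $X$ with $\operatorname{rank}X\le r$ and $f(X)=0$ is one of the $X_b$.*

*The matrix $M$ has at most $4r+1$ rows and $2r+1$ columns. The data $M,\lambda$ are rational, with bit size polynomial in $r$, $\log\Lambda$, $\log(1/\gamma)$ and the bit size of $G,v,y,\ell$.*

*Proof.* **Construction.** Let $\mathbf 1$ be the all-ones vector. Suppose that $Z$ has the same off-diagonal entries as $Z_b$, and has diagonal $(\hat y,z_1,z_1',\dots,z_\nu,z_\nu')$. Then $Z\mathbf 1$ is this diagonal plus a fixed vector. So there are rational $U,h,u,h_0$ such that $UZ\mathbf 1-h$ lists the residuals of the equations
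$$Gz=v,\qquad \hat y=y(z),\qquad z_j+z_j'=1\quad(1\le j\le\nu), \tag{4.1}$$
and $u^TZ\mathbf 1-h_0=\ell(z)$. The matrix $U$ has at most $2r$ rows. Define
$$X_b=\begin{bmatrix}C_b\\ \theta I\\ \theta U\\ \lambda\theta^{-1}u^T\end{bmatrix}Z_b\begin{bmatrix}C_b&\theta I&\theta\mathbf 1\end{bmatrix},\qquad
M=\begin{bmatrix}C_b&\theta I&\theta\mathbf 1\\ \theta I&\theta^2Z_b&*\\ \theta U&*&\theta^2h\\ \lambda\theta^{-1}u^T&*&\lambda h_0\end{bmatrix}.$$
The blocks marked $*$ and the diagonals of the blocks $C_b$ and $\theta^2Z_b$ are unobserved. All other entries form $\Omega$, and they do not depend on $b$. On $\Omega$, the matrix $X_b$ differs from $M$ only in the bottom right corner, by $\lambda\ell(b)$.

Choose a power of two $\theta\le1/8$, of polynomial bit size, such that for all $\lambda\le\theta^2$ the matrix $X_b$ is within $\gamma$ in spectral norm of $C_b$ padded with zeros. Lemma 2.2(1) then gives property (1).

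Let $\kappa\ge2$ be an integer of polynomial bit size that bounds $r$, $\Lambda$, $1/\theta$ and the absolute values of the coefficients of $G,v,y,\ell$. In the rest of this proof, $O(\cdot)$ hides a factor $\kappa^c$, where $c$ depends only on $q$. We take $\lambda=\kappa^{-c'}$, with an integer $c'$ large enough in terms of these finitely many exponents.

**A minimizer is close to some $X_b$.** Let $X$ minimize (2.1), with blocks $X_{ij}$. Comparison with any $X_b$ gives $F_w(X)=O(\lambda)$. Hence $\|X\|_2=O(1)$ and $f(X)=O(\lambda)$. Let $\delta=O(\lambda)$ be the part of $f(X)$ that comes from entries other than the corner.

Put $C=X_{11}$ and $Z=\theta^{-2}X_{22}$. The block $X_{12}=\theta I+O(\delta)$ is invertible, so Lemma 2.2(2) gives $X_{21}=X_{22}X_{12}^{-1}X_{11}$. Therefore $ZC=I+O(\delta)$. In particular $C$ is invertible, and $C^{-1}=(ZC)^{-1}Z=Z+O(\delta)$. A second application of Lemma 2.2(2) gives
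$$X_{ij}=X_{i1}C^{-1}X_{1j}\quad\text{for all } i,j. \tag{4.2}$$
The off-diagonal entries of $C$ and $Z$ are within $O(\delta)$ of their prescribed values. Block $(3,3)$ of (4.2) thus shows that the diagonal of $Z$ satisfies (4.1) up to $O(\delta)$.

Let $x_j$ be the first diagonal entry of the $j$th $2\times2$ block of $C$. The first column of the corresponding block of $ZC=I+O(\delta)$ gives
$$z_jx_j=O(\delta),\qquad x_j+z_j'=O(\delta).$$
Together with $z_j+z_j'=1+O(\delta)$, this yields $z_j(1-z_j)=O(\delta)$. So $z=b+O(\delta)$ for some $b\in\{0,1\}^\nu$. The integer vector $Gb-v$ is $O(\delta)$ and hence zero, so $b\in\mathcal B$. It follows that $Z=Z_b+O(\delta)$ and $C-C_b=C_b(Z_bC-I)=O(\delta)$. By (4.2), $X=X_b+O(\delta)$.

**The minimizer equals $X_b$.** Write $X_{41}=\lambda\theta^{-1}u^T+\xi^T$, where $\|\xi\|_1\le\delta$. The entries of $C^{-1}X_{13}=\theta Z_b\mathbf 1+O(\delta)$ have absolute value at most $2\theta+O(\delta)\le1/2$. By (4.2),
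$$|X_{43}-\lambda u^TZ_b\mathbf 1|\le\delta/2+O(\lambda\delta).$$
Hence $f(X)\ge\lambda\ell(b)+\delta/2-O(\lambda\delta)$. Since $\sigma_r(X_b)\ge1/2$, the penalty terms of $F_w(X)$ and $F_w(X_b)$ differ by $O(\lambda\delta)$. Thus
$$F_w(X)\ge F_w(X_b)+\delta/2-O(\lambda\delta).$$
Minimality forces $\delta=0$, so $X=X_b$. This proves (2).

If $f(X)=0$, then $\delta=0$ from the start. All error terms above then vanish, whatever the norm of $X$, which proves (3). ∎

We now design the singular values. Fix integers $n\ge2$ and $m\ge1$, and put $p=2nm$. We use $p$ *letters* $(j,i)$, with $1\le j\le m$ and $1\le i\le2n$, and call $j$ the *level* of the letter. Let $\Pi_0$ be the empty word, and let
$$\Pi_j=(j,1)\,\Pi_{j-1}\,(j,2)\ \ (j,3)\,\Pi_{j-1}\,(j,4)\ \cdots\ (j,2n-1)\,\Pi_{j-1}\,(j,2n).$$
Write $\Pi_m=x_0x_1\cdots x_N$. Then $N\ge n^m$.

At each time $t\in\{0,\dots,N\}$, every letter is *low*, *middle* or *high*. At time 0, $x_0$ is middle and all other letters are low. From time $t-1$ to time $t$:

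- $x_{t-1}$ becomes high, and $x_t$ becomes middle;
- if $x_t=(j,i)$ with $i$ odd, every level below $j$ is *reset*, meaning that all its letters become low.

Two facts follow from the recursion.

**(a)** If level $j$ is reset at time $t$, then both $x_{t-1}$ and $x_t$ have level greater than $j$. Indeed, a letter with odd index is never immediately preceded by a letter of lower level.

**(b)** The letter $x_t$ is low at time $t-1$, and statuses never decrease between resets. Indeed, for $j<m$, level $j$ is reset just before each copy of $\Pi_j$, and that copy contains each letter of level $j$ once, in increasing order of index. The letters of level $m$ occur only once, in the same order.

Let $K=20p$, and let $\mu_j$ be the least power of two with $\mu_j^q\ge Kn^{j/2}$. Then $\mu_j^q\le2Kn^{j/2}$. Put $\Lambda_0=2$ and $\Lambda_j=\mu_j^2\Lambda_{j-1}$. A letter of level $j$ has *value* $\Lambda_{j-1}$, $\mu_j\Lambda_{j-1}$ or $\Lambda_j$, according to whether it is low, middle or high. List the letters by decreasing level and then by increasing index, and let $d^t\in\mathbb R^p$ be their values at time $t$. By (b), $d^t$ is nonincreasing.

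Give each letter $x$ of level $j$ the *price* $\pi(x)=\lceil\mu_j^q\rceil+p$, and define
$$\ell_t=\pi(x_t)-\pi(x_N)+2\sum_{s>t}\pi(x_s).$$
Then $\ell_N=0$, and for $k<t$,
$$\ell_k-\ell_t=\pi(x_k)+\pi(x_t)+2\sum_{k<s<t}\pi(x_s). \tag{4.3}$$

Raising a letter from low to high costs about $2\mu_j^q$ if it is done in two rounds, but about $\mu_j^{2q}$ if it is done in one. The next lemma shows that this rules out every shortcut.

**Lemma 4.2.** *The function $t\mapsto\sum_i(d_i^t)^q+\ell_t$ is minimized at $t=0$. For each $k$, the function $t\mapsto\sum_i(d_i^t/d_i^k)^q+\ell_t$ is minimized at $t=\min\{k+1,N\}$. In both cases, all other values exceed the minimum by at least 1.*

*Proof.* Let $S_J$ be the total price of the word $\Pi_J$. For $j\le J$, this word has $2n^{J-j+1}$ positions of level $j$, each of price at most $3Kn^{j/2}$. Hence
$$S_J\le6Kn^{J+1}\sum_{j\ge1}n^{-j/2}\le15Kn^{J+1}.$$
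Since $K\ge40n$,
$$\mu_J^{2q}-2S_J\ge10Kn^{J+1}\ge\max\{2p+5,\ \mu_J^q+1\}. \tag{4.4}$$

For $t\ge1$ we have $d^t\ge d^0$ coordinatewise, and the letter $(m,1)$ has moved from middle to high. The first function therefore exceeds its value at 0 by at least $\mu_m^{2q}-\mu_m^q-\ell_0$. As $\ell_0\le2S_m$, this is at least 1 by (4.4).

For the second function, put
$$\Phi(t)=\sum_i\big[(d_i^t/d_i^k)^q-1\big]+\ell_t,\qquad c(t)=\sum_i\max\big\{(d_i^t/d_i^k)^q-1,\,0\big\}.$$
Then $c(t)-p+\ell_t\le\Phi(t)\le c(t)+\ell_t$.

**Case $t=k+1$.** Only $x_k$ and $x_{k+1}$ rise, each by one status. Each such letter $x$ contributes at most $\pi(x)-p-1$ to $c(t)$. By (4.3), $\Phi(k+1)\le\ell_k-2p-2$.

**Case $t\le k$.** Here $\Phi(t)\ge\ell_t-p\ge\ell_k-p$.

**Case $t\ge k+2$.** Let $J$ be the highest level among $x_{k+1},\dots,x_{t-1}$. Every step between times $k$ and $t$ involves one of these letters, so by (a) none of these steps resets a level $j\ge J$. By (b), one of these letters of level $J$ is low at time $k$ and high at time $t$. It contributes $\mu_J^{2q}-1$ to $c(t)$.

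If $x_k$ has level greater than $J$, it rises from middle to high. If $x_t$ has level greater than $J$, it rises from low to middle. Each such endpoint $x$ contributes at least $\pi(x)-p-2$ to $c(t)$, and exactly $\pi(x)$ to (4.3).

The positions in $[k,t]$ of level at most $J$ are consecutive. They therefore lie in one copy of $\Pi_J$ and contribute at most $2S_J$ to (4.3). By (4.4),
$$c(t)-(\ell_k-\ell_t)\ge\mu_J^{2q}-1-2S_J-2(p+2)\ge0 .$$
Thus $\Phi(t)\ge\ell_k-p$ in this case as well.

This proves the claim for $k<N$. For $k=N$ we have $\Phi(N)=0$, while $\Phi(t)\ge\ell_{N-1}-p\ge1$ for $t<N$. ∎

The sequence is long, but its members have a short linear description.

**Lemma 4.3.** *Let $\nu=(3n+2)m$. There are at most $3m+1$ linear equations with coefficients in $\{0,\pm1\}$ whose solutions in $\{0,1\}^\nu$ correspond bijectively to the times $t\in\{0,\dots,N\}$. Under this correspondence, $1/d_i^t$ and $\ell_t$ are affine functions of the solution, with rational coefficients of bit size polynomial in $n$ and $m$.*

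*Proof.* Suppose that $x_t=(j_0,i)$. We assign one of $3n+2$ *modes* to each level.

- A level $j>j_0$ has mode $\mathrm{in}_c$, where $t$ lies in the $c$th copy of $\Pi_{j-1}$ within the current copy of $\Pi_j$. Its first $2c-1$ letters are high and the others are low.
- Level $j_0$ has mode $i$. Its first $i-1$ letters are high, the next is middle, and the others are low.
- A level $j<j_0$ has mode $\mathrm{low}$ if $i$ is odd, and mode $\mathrm{high}$ if $i$ is even. All its letters have that status.

Introduce an indicator bit $b_{j,\cdot}$ for each level and mode, and require the bits of each level to sum to 1. Require also that
$$b_{m,\mathrm{low}}=0,\qquad b_{m,\mathrm{high}}=0,\qquad \sum_{c=1}^n b_{1,\mathrm{in}_c}=0,$$
and that, for $2\le j\le m$,
$$b_{j-1,\mathrm{low}}=b_{j,\mathrm{low}}+\sum_{c=1}^nb_{j,2c-1},\qquad b_{j-1,\mathrm{high}}=b_{j,\mathrm{high}}+\sum_{c=1}^nb_{j,2c}.$$
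Read from level $m$ downward, a solution consists of zero or more modes $\mathrm{in}_c$, then one mode $i$, and then modes that are forced. This specifies exactly one position of $\Pi_m$, and every position arises in this way.

Each $1/d_i^t$ depends on the mode of a single level, so it is linear in the bits. The number $\ell_t+\pi(x_N)$ is a sum over the levels. At level $j$, mode $\mathrm{in}_c$ contributes twice the price of the part of $\Pi_j$ after the $c$th copy of $\Pi_{j-1}$. Mode $i$ contributes the price of $(j,i)$ plus twice the price of the part of $\Pi_j$ after it. The other two modes contribute zero. Finally, all coefficients are integers of size at most $2S_m$ or reciprocals of powers of two not exceeding $\Lambda_m$. ∎

We can now prove the main result of this section.

**Theorem 4.1.** *Fix $0<q\le1$, and let $n\ge2$, $m\ge1$ and $r\ge(8n+4)m$ be integers. There are $M,\Omega,\lambda$, with $O(r)$ rows and columns and bit size polynomial in $r$, and an integer $N\ge n^m$, such that the following hold for every $0<\epsilon\le1/2$.*

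1. *The observed entries have a unique completion $X^*$ of rank at most $r$.*
2. *Algorithm 1 has a unique minimizer in every round. Rounds $1,\dots,N$ are active, and $X^k=X^*$ if and only if $k\ge N$.*
3. *$\|X^k-X^*\|_2\ge\frac12\|X^*\|_2$ for all $k\le N/2$.*
4. *The run has range at most $\Delta_0$, where*
$$q\log\Delta_0\le\tfrac12m(m+1)\log n+2m\log(80nm)+\log8. \tag{4.5}$$

*Proof.* Apply Lemma 4.1 to the system of Lemma 4.3, with
$$r_0=r-2\nu\ge p,\qquad \Lambda=\Lambda_m,\qquad \gamma=1/(100r\Lambda).$$
Take $y_i=1/d_i^t$ for $i\le p$, $y_i=1$ for $p<i\le r_0$, and $\ell=\ell_t$. Write $C_{(t)}$ and $X_{(t)}$ for the matrices that belong to time $t$. The singular values of $C_{(t)}$ are the entries of $d^t$, followed by numbers in $(0.6,2)$ that do not depend on $t$. The first $r$ singular values of $X_{(t)}$ therefore lie in $[1/2,2\Lambda]$, and the threshold $\epsilon$ does not change them.

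Suppose that the current weights are $w^0$ or the singular values of some $X_{(k)}$. By Lemma 4.1(2), every minimizer is some $X_{(t)}$, and
$$F_w(X_{(t)})/\lambda=\sum_{i=1}^r\big(\sigma_i(X_{(t)})/w_i\big)^q+\ell_t .$$
Replace the singular values of $X_{(t)}$ and $X_{(k)}$ in this expression by those of $C_{(t)}$ and $C_{(k)}$. Each new summand is at most $2\Lambda$ and approximates the old one with relative error at most $8\gamma$. The total change is thus at most $16r\Lambda\gamma<1/2$. Up to an additive constant, the new expression is one of the functions in Lemma 4.2.

By induction, $X^k=X_{(\min\{k,N\})}$, and this minimizer is unique. In each of the rounds $1,\dots,N$, some entry of $d^t$ rises by a factor $\mu_j\ge80$, so these rounds are active. Since $\ell_t=0$ only for $t=N$, Lemma 4.1(3) shows that $X^*=X_{(N)}$ is the only completion of rank at most $r$. This proves (1) and (2).

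The letter $(m,2n-1)$ occurs at position $(n-1)(N+1)/n>N/2$. It is low at all times $k\le N/2$ and high at time $N$. For such $k$, Lemma 2.2(1) gives
$$\|X^k-X^*\|_2\ge\Lambda_m-\Lambda_{m-1}-2\gamma\ge\tfrac12(\Lambda_m+\gamma)\ge\tfrac12\|X^*\|_2,$$
which is (3).

Finally, the range is at most $\Delta_0=4\Lambda_m=8\prod_j\mu_j^2$, and $\mu_j^q\le80nm\cdot n^{j/2}$. This gives (4). ∎

## 5 Complexity of the Reweighted Algorithm

The construction attains the exponent of Theorem 3.2, including its constant.

**Theorem 5.1.** *Fix $0<q\le1$ and let $r,\Delta\to\infty$.*

1. *If $\log r=o(\log\Delta)$ and $\log\Delta=o(r^2)$, then*
$$\log N_q(r,\Delta)=(1+o(1))\sqrt{q\log\Delta\cdot\log\frac{r^2}{\log\Delta}} .$$
2. *If $\log\Delta=\Theta(r^2)$, then $N_q(r,\Delta)=2^{\Theta(r)}$.*

*Proof.* (1) The square root is asymptotic to $T$, so the upper bound is Theorem 3.2. For the lower bound, fix $0<\eta<1$ and set
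$$n=\Big\lfloor\frac{r}{20\sqrt R}\Big\rfloor,\qquad m=\Big\lfloor(1-\eta)\sqrt{\frac{2R}{\log n}}\Big\rfloor .$$
Since $R=o(r^2)$, we have $n\to\infty$ and $2\log n\sim\log(r^2/R)$. Since $\log n\le\log r=o(R)$, we also have $m\to\infty$. Eventually $m\le2\sqrt R$, so $(8n+4)m\le10nm\le r$ and Theorem 4.1 applies.

The right side of (4.5) is
$$(1+o(1))\tfrac12m^2\log n=\big((1-\eta)^2+o(1)\big)R .$$
Hence the run eventually has range at most $\Delta$, and
$$\log N_q(r,\Delta)\ge m\log n=(1-\eta+o(1))\,T .$$
Now let $\eta\to0$.

(2) Theorem 3.1(2) with $m=r$ gives $N_q(r,\Delta)\le C_q\,r4^r\Delta^{q/r}=2^{O(r)}$. Conversely, apply Theorem 4.1 with $n=2$ and $m=\lfloor cr\rfloor$. If the constant $c\in(0,1/20]$ is small enough, (4.5) gives $\Delta_0\le\Delta$ for large $r$. Hence $N_q(r,\Delta)\ge2^{\lfloor cr\rfloor}$. ∎

When $\log\Delta=\Theta(r^2)$, each of the three Schatten models of [6] can thus have exponentially many active rounds, even with an exact inner solver. In the same range, Theorem 3.1(1) allows the logarithmic model only $O(r^3)$.

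The sparse term is essential to the slow behavior. Suppose that $f$ is replaced by the constraint $P_\Omega(X-M)=0$, assumed feasible. For the Schatten-$q$ norm we then have $F_w\ge0$ and $F_{w^1}(X^1)\le F_{w^1}(X^0)\le\lambda r$. Inequality (3.2) gives
$$\sum_{j\ge1}\mathcal E(w^j,w^{j+1})\le r+qr\log\Delta,$$
so there are only $O(r(1+\log\Delta))$ active rounds.

We have not determined the order of $N_q(r,\Delta)$ when $\log\Delta\gg r^2$, nor whether the bound for $N_L$ is attained. We also leave open whether exponentially long runs occur for fully observed matrices.
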